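# DP-Pool MH: The Exponential Price of Small Batches in Private Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale private samplers read a random minibatch in each iteration and make each iteration differentially private. Privacy, batch size and convergence rate are believed to trade off against each other, but for posterior sampling the evidence comes from guarantees for particular algorithms. We determine the trade-off over all algorithms of this kind. Consider posteriors on $N$ records whose energy has total range $\beta$, and batches of $K$ records. For large $N$, the worst-case number of iterations is $\exp(\Theta(\min\{\beta,\beta^2/K\}))$, up to polynomial factors. The cost comes from privacy and minibatching together: $O(\beta^2/K)$ iterations suffice without privacy, and two private iterations suffice with batches of about $4\beta^2$ records. The upper bound is attained by DP-Pool MH, an exact, reversible, purely private chain whose rate does not depend on the dimension or the shape of the posterior. Its exponent has a closed form, asymptotic to $\beta^2/(16K)$ for $K\gg\beta$. This exponent is optimal among algorithms that release one bit per iteration, optimal among all private algorithms when $K\le\beta/2$, and within a factor of two of optimal otherwise.

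## 1 Introduction

Markov chain Monte Carlo (MCMC) on a large and sensitive dataset faces two constraints. An iteration can afford to read only a few records, and what it releases must satisfy differential privacy (DP). The constraints appear to help each other, because random subsampling amplifies privacy.

Zhang and Zhang (2023) combined them in DP-Fast MH, a minibatch Metropolis-Hastings (MH) algorithm designed to keep the posterior as its stationary law. Their bound on its spectral gap contains a factor $\exp(-\beta^2/\lambda)$, where $\beta$ bounds the range of the energy and $\lambda$ controls the batch size. They interpreted the bound as a three-way trade-off among privacy, scalability and efficiency. A guarantee for one algorithm cannot show that a trade-off is necessary, and the same factor appears in the analysis of the non-private algorithm they build on. It was therefore open whether the exponential can be avoided, and whether privacy has anything to do with it.

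We show that the exponential is unavoidable under per-iteration privacy and avoidable without it. The worst-case picture for large $N$ is as follows.

| Private per iteration | Batch size | Iterations needed |
|---|---|---|
| No | $K$ | $O(\beta^2/K)$ |
| Yes | Poisson with mean $4\beta^2$ | at most $2$ |
| Yes | $K$ | $\exp(\Theta(\min\{\beta,\beta^2/K\}))$, up to polynomial factors |

Our contributions are the following.

- We give DP-Pool MH, an exact and purely private chain that never reads more than $K$ records in an iteration. For large $N$, it samples every posterior with bounded energy in $\mathrm{poly}(\beta)\,e^{E}$ iterations, for an explicit exponent $E=E(\beta,K)$ (Theorems 1–3).
- We prove that every private minibatch algorithm needs about $e^{E/2}$ iterations. It needs about $e^{E}$ if $K\le\beta/2$ or if it releases one bit per iteration (Theorem 4). The algorithm may be biased or non-reversible, keep any public state, and take full credit for amplification by subsampling.
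- We show that batches of size $O(\beta^2)$ allow an exact private chain that halves its error in every iteration, in any dimension (Theorem 5). The batch size at which private sampling becomes sublinear in $N$ is of order $\beta^2/\log N$ (Corollary 1).

We count iterations and data access. Computation on public information is free, and DP-Pool MH uses an exponential amount of it.

## 2 Related Work

**Private MCMC.** Heikkilä et al. (2019), Yıldırım and Ermiş (2019), and Zhang and Zhang (2023) privatize the accept/reject step. Where convergence rates are given, they are relative to full-batch MH, which can itself be exponentially slow in $\beta$. Wang et al. (2015) and Lin et al. (2024) use the privacy of the posterior sample itself. Bertazzi et al. (2025) analyze the privacy of final states and of trajectories. None of these works gives a lower bound in terms of the batch size.

**Exact Minibatch MCMC.** We use the Poisson auxiliary variables of Zhang and De Sa (2019) and of TunaMH (Zhang et al., 2020). The latter paper proves a batch size lower bound for stateless exact MH tests. Johndrow et al. (2020) prove limits on non-private subsampling chains. Frazier et al. (2024) study Gibbs posteriors whose loss must be estimated from samples.

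**Lower Bounds under Information Constraints.** Our hard instance is the hide-and-seek problem of Shamir (2014), and we follow the Hellinger method of Jayram (2009) and Braverman et al. (2016). Related lower bounds hold under local privacy (Duchi and Rogers, 2019), for noisy aggregation (Asi et al., 2026), and for queries on tuples of samples (Feldman and Ghazi, 2017). Kent et al. (2024) show that locally private sparse estimation becomes feasible once each user holds enough samples. Menart and Nikolov (2025) prove a polynomial cost of small batches for convex optimization with private gradient oracles. Our lower bound assumes only central privacy of each message after subsampling, allows messages of any form, and allows records to be reused.

## 3 Preliminaries

### 3.1 Posteriors and Minibatch Algorithms

Let $D=(x_1,\dots,x_N)$, and let $\pi_0$ be a prior on $\Theta$. All spaces are standard Borel and logarithms are natural. The letters $c,C>0$ denote absolute constants.

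**Assumption 1.** The energy of record $i$ is $U_i(\theta)=\frac{\beta}{N}\ell(\theta,x_i)$, where $\ell$ takes values in $[0,1]$ and $\beta\ge2$.

We call such a model *$\beta$-bounded*. Up to additive constants, this is the condition $|U_i(\theta)-U_i(\theta')|\le\beta/N$. It follows from the two assumptions of Zhang and Zhang (2023) when their per-record constants are equal. With $L(\theta)=\frac1N\sum_i\ell(\theta,x_i)$, the posterior is
$$\pi_D(d\theta)=f(\theta)\,\pi_0(d\theta),\qquad f=\frac{e^{-\beta L}}{\int e^{-\beta L}\,d\pi_0}\le e^\beta .$$

**Definition 1 ($K$-batch algorithm).** The algorithm has public coins and runs for $T\ge1$ iterations. Each iteration draws $K$ records independently and uniformly from $D$. It releases a message computed from these records, fresh private coins, the public coins and the earlier messages. Nothing else is retained. The output is a function of the messages and the public coins. The algorithm is *one-bit* if every message is a single bit.

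An iteration may ignore part of its batch. Thus DP-Fast MH with uniform sampling is a one-bit $K$-batch algorithm, apart from its occasional full-batch steps. Our lower bound allows such steps if they are rare. Throughout, $1\le K\le\beta^2$.

### 3.2 Differential Privacy

**Definition 2 (Dwork et al., 2006).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal S]+\delta$ for every event $\mathcal S$ and all $D,D'$ that differ in one record.

An algorithm is *$(\epsilon,\delta)$-DP per iteration* if, for every value of the public coins and earlier messages, the next message is $(\epsilon,\delta)$-DP. The probability includes the draw of the batch, so amplification by subsampling is fully credited.

## 4 DP-Pool MH: Exact Sampling from Private Bits

The cost of the algorithm is governed by the exponent
$$E=E(\beta,K)=\max_{0\le\Delta<1}\{\beta\Delta-K\varphi(\Delta)\},\qquad
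\varphi(\Delta)=\begin{cases}\log(1+4\Delta^2),&\Delta\le\frac12,\\-\log(1-\Delta),&\Delta\ge\frac12.\end{cases}$$
To interpret $\varphi$, consider the order-two Rényi divergence between coins of biases $p$ and $q$:
$$D_2(p\|q)=\log\Big(\frac{p^2}{q}+\frac{(1-p)^2}{1-q}\Big)=\log\Big(1+\frac{(q-p)^2}{q(1-q)}\Big).$$
Its minimum subject to $q-p=\Delta$ is $\varphi(\Delta)$, attained at $q=\max\{\frac12,\Delta\}$. A parameter whose mean loss is lower by $\Delta$ can outweigh $e^{\beta\Delta}$ competitors in the posterior. The term $K\varphi(\Delta)$ measures how well one batch separates it from them.

**Lemma 1.** Let $\Delta_*$ be the maximizer. Then $\beta\Delta_*\le4E$ and $E\le\min\{\beta,\beta^2/(8K)\}$. Moreover:

- If $K\ge\beta/2$, then $E=K\big(1-\rho+\log\frac{1+\rho}{2}\big)\ge\beta^2/(16K)$, where $\rho=\sqrt{1-\beta^2/(4K^2)}$.
- If $K\le\beta/2$, then $E=\beta-K-K\log(\beta/K)\ge\beta/8$ and $\Delta_*\ge\frac12$.

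The algorithm has three components.

**Private Coins.** Put $\omega=K/(\epsilon N)$ and $\bar\omega=\omega(1+\omega)$. Every iteration evaluates a randomized binary test on its batch and releases the result, flipped with probability $\omega/(1+2\omega)$. This is randomized response (Warner, 1965), and we call the released bit $y$ a *private coin*. If the test has mean $\mu$, the *debiased coin* $(1+2\omega)y-\omega$ has mean $\mu$ and variance $\mu(1-\mu)+\bar\omega$. It lies in an interval of length $1+2\omega$.

**Searching a Pool.** A *pool* is a list of $2^j$ parameters $\theta_i$, whose slots are labeled by $j$-bit strings. Given a batch, the *count* of slot $i$ is a sum of independent $\mathrm{Bernoulli}(\ell(\theta_i,x))$ variables, one for each of the $K$ sampled records $x$. The count equals $s$ with probability $b_{L(\theta_i)}(s)$, where $b_p(s)=\binom Ks p^s(1-p)^{K-s}$.

A typical batch does not single out the best slot. The next lemma provides a count value, possibly rare, that worse slots seldom reach. Set $\Gamma=(K+1)^2e^E$.

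**Lemma 2.** For every $p\in[0,1]$ there is an $s\in\{0,\dots,K\}$ such that
$$b_q(s)\le\Gamma e^{-\beta(q-p)}\,b_p(s)^2\qquad\text{for all }q\in[0,1].$$

Algorithm 1 looks for a slot that takes this value unusually often. It hashes slots into buckets and decodes one label from each bucket bit by bit, as in group testing for frequent items (Cormode and Muthukrishnan, 2005).

> **Algorithm 1: Search** (on a pool of size $2^j$)
>
> 1. If $j=0$, return the only slot.
> 2. For each $s\in\{0,\dots,K\}$ and each $g\in\{1,\frac12,\frac14,\dots\}$ with $g>1/(2\Gamma)$:
>    - Assign the slots independently and uniformly to $\lceil32\Gamma g\rceil$ buckets.
>    - For each bucket and each position $a\le j$, average $\lceil128j(3g+\bar\omega)/g^2\rceil$ debiased coins for the test "some slot in this bucket whose label has a $1$ in position $a$ has count $s$."
>    - For each bucket, nominate the label whose $a$-th bit is $1$ exactly when the $a$-th average exceeds $3g/4$.
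> 3. For each nominee $i$, estimate $L(\theta_i)$ by averaging $\lceil4(j+3)\beta^2(1+2\omega)^2\rceil$ debiased coins for the test $\mathrm{Bernoulli}(\ell(\theta_i,x))$, where $x$ is the first record of the batch.
> 4. Return a nominee with the smallest estimate.

**Lemma 3.** If a slot $i_*$ satisfies $\sum_{i\ne i_*}f(\theta_i)\le\frac12f(\theta_{i_*})$, then Search returns it with probability at least $\frac12$. For $j\le2\beta$, Search uses at most $\beta^Ce^E(1+\bar\omega e^E)$ iterations.

**An Exact Correction.** We propose the winner of a pool drawn from the prior. The density of this proposal is unknown. To cancel it, we hide the current state in a second pool and move only if Search finds it there. Such reference pools are familiar from multiple-try Metropolis (Liu et al., 2000). The remaining likelihood ratio is handled by the TunaMH test, applied to private coins in place of records.

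> **Algorithm 2: DP-Pool MH** (one transition from $\theta$)
>
> Set $J=\lfloor2\beta\rfloor$, $\sigma=\beta(1+2\omega)$ and $\eta=1-1/(2\sigma)$.
>
> 1. Draw $j,j'$ independently and uniformly from $\{0,\dots,J\}$.
> 2. Form a pool of size $2^j$ with $\theta$ in a uniformly random slot and independent prior draws elsewhere. Run Search. If it returns another slot, stay at $\theta$ and end the transition.
> 3. Run Search on $2^{j'}$ new prior draws. Let $\theta'$ be the parameter in the returned slot.
> 4. Release $\mathrm{Poisson}(2\sigma^2)$ private coins for the test $\mathrm{Bernoulli}\big(\frac{1+\ell(\theta,x)-\ell(\theta',x)}2\big)$, where $x$ is the first record of the batch. Keep every $0$, and keep each $1$ with probability $\eta$. Let $n_0,n_1$ be the numbers kept.
> 5. Move to $\theta'$ with probability $\min\{1,\,2^{j-j'}\eta^{\,n_0-n_1}\}$. Otherwise stay at $\theta$.

All randomness outside the private coins is public. A transition consists of many iterations, each of which releases one bit.

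## 5 Theoretical Analysis of Privacy and Convergence

### 5.1 Privacy Analysis

The data enter only through private coins, so a single calculation covers every iteration. All proofs are in the appendices.

**Theorem 1 (Privacy).** For every $\epsilon>0$, DP-Pool MH is a one-bit $K$-batch algorithm that is $(\epsilon,0)$-DP per iteration.

### 5.2 Convergence Analysis

Errors in Search can slow the chain down, but they do not bias it.

**Theorem 2 (Exactness).** Under Assumption 1, the transition kernel $P$ of DP-Pool MH is reversible with respect to $\pi_D$.

**Theorem 3 (Convergence Rate).** Under Assumption 1, $P(\theta,\cdot)\ge\pi_D/(3200\beta^2)$ for every $\theta$. Hence the spectral gap is at least $1/(3200\beta^2)$. For $\alpha\le\frac12$, the chain reaches total variation error $\alpha$ from any starting point within an expected
$$\beta^C\,e^{E}\,(1+\bar\omega e^E)\log(1/\alpha)$$
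iterations.

The factor $1+\bar\omega e^E$ is at most $3$ once $\epsilon N\ge Ke^E$.

### 5.3 A Lower Bound for All Algorithms

Call an algorithm *accurate* if its output is within total variation distance $\frac14$ of $\pi_D$ for every dataset of size $N$. Put
$$\Psi=K(\epsilon+K\log N+3).$$

**Theorem 4 (Lower Bound).** Let $N\ge\beta^2$, $\delta\le N^{-3}$ and $0<\Delta<1$. Set $V=e^{K\varphi(\Delta)}$ and $G=e^{\beta\Delta}/V$. There is a $\beta$-bounded model on which every accurate $K$-batch algorithm satisfies
$$T\ge c\min\Big\{R,\ \frac{N}{K^2V}\Big\},$$
where we may take

- (a) $R=\sqrt{G/\Psi}$ if the algorithm is $(\epsilon,\delta)$-DP per iteration;
- (b) $R=G/\Psi$ if, in addition, $\Delta\ge\frac12$;
- (c) $R=G$ if the algorithm is one-bit, whether or not it is private.

The bound still holds if each iteration may read the whole dataset instead of a batch, with a probability that is determined by public information and is at most $1/(20T)$.

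Parts (a) and (b) rest on a converse to amplification by subsampling (Lemma 4). A private message carries only about $\Psi$ nats about its batch, however long the records are. The algorithm therefore cannot merge several small batches into a large one. Some restriction on $\delta$ is necessary, since publishing the batch is $(0,K/N)$-DP.

### 5.4 The Three-Way Trade-off

We first check that neither constraint is expensive alone. Consider the following Gibbs sampler on the auxiliary variables of Zhang and De Sa (2019). From $\theta$, draw $\mathrm{Poisson}(4\beta^2)$ uniform records, and keep each record $x$ with probability $1-\ell(\theta,x)/(4\beta)$. Then draw the next state from the law proportional to
$$\pi_0(d\theta')\prod_{x\text{ kept}}\Big(1-\frac{\ell(\theta',x)}{4\beta}\Big).$$

**Theorem 5 (Dropping One Constraint).** Under Assumption 1, this chain is reversible with respect to $\pi_D$, and each transition is $(3\beta/N,0)$-DP. After $t$ transitions its total variation error is at most $2^{-t}$. A non-private $K$-batch algorithm can simulate each transition in $O(\beta^2/K)$ expected iterations.

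Let $T^*$ be the least $T$ such that every $\beta$-bounded model has an accurate $K$-batch algorithm with $T$ iterations that is $(\epsilon,\delta)$-DP per iteration. Define $T^*_{\mathrm{bit}}$ in the same way for one-bit algorithms.

**Theorem 6 (Three-Way Trade-off).** Let $N\ge\beta^4e^{4E}$, $\epsilon\ge Ke^E/N$ and $0\le\delta\le N^{-3}$. Then
$$c\,\frac{e^{E/2}}{\sqrt\Psi}\le T^*\le\beta^Ce^E
\qquad\text{and}\qquad
c\,e^E\le T^*_{\mathrm{bit}}\le\beta^Ce^E .$$
If $K\le\beta/2$, then also $T^*\ge c\,e^E/\Psi$.

The lower bound depends only polynomially on $\epsilon$ and $\log N$, so even very weak privacy incurs the exponential cost. When both are at most polynomial in $\beta$, polynomially many iterations suffice in this regime exactly when $K=\Omega(\beta^2/\log\beta)$.

For datasets too small for Theorem 6, the next result shows when subsampling stops paying off.

**Corollary 1.** Let $N\ge\beta^2$, $\beta\ge4\log N$, $\epsilon\ge K/N$ and $\delta\le N^{-3}$. Write $K=a\beta^2/\log N$. The worst-case number of records read satisfies
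$$\frac{c\,N^{1-16a}}{K\sqrt{\epsilon+\log N}}\le KT^*\le\beta^CN^{1/(4a)}.$$

For fixed $\epsilon$ and $\beta=N^{o(1)}$, the cost is thus $N^{1-o(1)}$ as $a\to0$ and $N^{o(1)}$ as $a\to\infty$.

## 6 Conclusions and Future Work

The three-way trade-off proposed by Zhang and Zhang (2023) holds for all private algorithms with uniformly sampled, capped batches. Its exponent has order $\min\{\beta,\beta^2/K\}$, and an exact reversible chain attains this order on every bounded posterior.

For long messages and $K>\beta/2$, our bounds leave the exponent between $E/2$ and $E$. The lower bound concerns the largest batch, since an algorithm limited only in its average batch size can occasionally take a large one. It does not cover algorithms that choose which records to read or that keep a secret state. Finally, it would be useful to find natural model classes on which the pool search can be computed efficiently.

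## Appendix A. Proof of Lemma 1

The function $\varphi$ is convex and continuously differentiable, with $\varphi'(\frac12)=2$. Put $u=\beta/K$. Solving $\varphi'(\Delta_*)=u$ gives $\beta\Delta_*=K(1-\rho)$ for $u\le2$ and $\beta\Delta_*=\beta-K$ for $u\ge2$. Substitution gives the two formulas for $E$.

By concavity, $\log\frac{1+\rho}2\ge-(1-\rho)\log2$ for $\rho\in[0,1]$, and $\log u\le(u-1)\log2$ for $u\ge2$. In both cases $E\ge(1-\log2)\beta\Delta_*\ge\beta\Delta_*/4$. For $u\ge2$ this gives $E\ge\beta/8$. For $u\le2$, the choice $\Delta=u/8$ and the bound $\varphi(\Delta)\le4\Delta^2$ give $E\ge\beta^2/(16K)$.

Clearly $E\le\beta$. For $u\le2$, we have $E/K\le(1-\rho)/2\le(1-\rho^2)/2=u^2/8$. This bound extends to $u\ge2$, because $u^2/8-(u-1-\log u)$ has derivative $(u-2)^2/(4u)\ge0$. ∎

## Appendix B. Proof of Lemma 2

First let $0<p<1$. The function $F(q)=\beta(q-p)-KD_2(p\|q)$ tends to $-\infty$ at both ends of $(0,1)$, so it has an interior maximizer $q_*$. Since $F(p)=0$ and $F<0$ on $(0,p)$, we have $q_*\ge p$. Hence $F(q_*)\le E$. Define
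$$z=\frac{p(1-q_*)}{q_*(1-p)}>0,\qquad
\tilde F(q)=\beta(q-p)+K\log\frac{1-q+qz^2}{(1-p+pz)^2}.$$
By Cauchy–Schwarz, $(1-p+pz)^2\le(1-q+qz^2)\,e^{D_2(p\|q)}$, with equality at $q=q_*$. Thus $\tilde F\ge F$ with equality at $q_*$, and so $\tilde F'(q_*)=F'(q_*)=0$. Since $\tilde F$ is concave, $\tilde F\le\tilde F(q_*)\le E$ on $[0,1]$.

Choose $s$ to maximize $b_p(s)z^s$. These $K+1$ numbers sum to $(1-p+pz)^K$. For every $q$,
$$b_q(s)z^{2s}\le(1-q+qz^2)^K\le e^{E-\beta(q-p)}(1-p+pz)^{2K}\le\Gamma e^{-\beta(q-p)}b_p(s)^2z^{2s}.$$
Divide by $z^{2s}$. For $p\in\{0,1\}$, take a limit along a sequence in $(0,1)$ on which $s$ is constant. ∎

## Appendix C. Proof of Lemma 3

The case $j=0$ is immediate, so let $j\ge1$.

**Nomination.** Let $p=L(\theta_{i_*})$, take $s$ from Lemma 2, and put $b=b_p(s)$. The choice $q=\frac12$ in that lemma shows that $b>0$. The choice $q=p$ then gives $b\ge1/\Gamma$. Hence Search tries a value $g$ with $g\le b<2g$. By Lemma 2 and the hypothesis,
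$$\sum_{i\ne i_*}b_{L(\theta_i)}(s)\le\Gamma b^2\sum_{i\ne i_*}\frac{f(\theta_i)}{f(\theta_{i_*})}\le2\Gamma g^2 .$$
The part of this sum that falls in the bucket of $i_*$ has expectation at most $g/16$. With probability at least $\frac78$, it is at most $g/2$.

On that event, consider the test for this bucket and position $a$. If the $a$-th bit of $i_*$ is $1$, its mean lies in $[g,3g]$. Otherwise its mean is at most $g/2$. These statements use only monotonicity and the union bound, so dependence among the counts is irrelevant. Each debiased coin has variance at most $3g+\bar\omega$. By Chebyshev's inequality, each of the $j$ averages errs by $g/4$ or more with probability at most $1/(8j)$. So $i_*$ is nominated with probability at least $\frac34$.

**Selection.** The hypothesis gives $L(\theta_i)\ge p+(\log2)/\beta$ for all $i\ne i_*$. There are at most $2^j$ distinct nominees. By Hoeffding's inequality, some estimate errs by more than $1/(3\beta)$ with probability at most $2^{j+1}e^{-8(j+3)/9}\le\frac14$. Since $\frac23<\log2$, Search returns $i_*$ with probability at least $\frac12$.

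**Cost.** There are $O(K\log\Gamma)$ pairs $(s,g)$. Each has at most $34\Gamma g$ buckets and costs $O(j^2\Gamma(1+\bar\omega/g))=O(j^2\Gamma(1+\bar\omega\Gamma))$ iterations. There are $O(K\Gamma)$ nominees, and each costs $O(j\beta^2(1+\bar\omega))$ iterations. The claim follows from $K\le\beta^2$, $j\le2\beta$ and $E\le\beta$. ∎

## Appendix D. Proofs of Theorems 1–3

**Proof of Theorem 1.** The test used in an iteration is determined by public information. A given record enters the batch with probability at most $K/N$. Changing it therefore moves the probability of either output by at most $K/(N(1+2\omega))$. Each output has probability at least $\omega/(1+2\omega)$. The ratio of probabilities on neighboring datasets is at most $1+K/(N\omega)=1+\epsilon\le e^\epsilon$. ∎

**Proof of Theorem 2.** Let $a_j(\theta)$ be the probability that Search returns the slot of $\theta$ in Step 2. Summing over slots shows that the proposal in Step 3 has law $2^{j'}a_{j'}(\theta')\,\pi_0(d\theta')$.

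A private coin in Step 4 equals $1$ with a probability $\mu$ that satisfies $\sigma(2\mu-1)=\beta(L(\theta)-L(\theta'))$. The counts $n_0$ and $n_1$ are independent Poisson variables with means $2\sigma^2(1-\mu)$ and $2\sigma^2\eta\mu$. Write $w_{\theta,\theta'}(n_0,n_1)$ for their joint law. Exchanging $\theta$ and $\theta'$ replaces $\mu$ by $1-\mu$. Since $2\sigma^2(1-\eta)=\sigma$,
$$\frac{w_{\theta',\theta}(n_1,n_0)}{w_{\theta,\theta'}(n_0,n_1)}=\eta^{\,n_0-n_1}e^{\sigma(1-2\mu)}=\eta^{\,n_0-n_1}\frac{f(\theta)}{f(\theta')}.$$
The accepted moves from $\theta$ therefore have density $S(\theta,\theta')/f(\theta)$ with respect to $\pi_0(d\theta')$, where
$$S(\theta,\theta')=\sum_{j,j'}\frac{a_j(\theta)a_{j'}(\theta')}{(J+1)^2}\sum_{n_0,n_1}\min\Big\{2^{j'}f(\theta)\,w_{\theta,\theta'}(n_0,n_1),\ 2^{j}f(\theta')\,w_{\theta',\theta}(n_1,n_0)\Big\}.\tag{1}$$
This expression is symmetric in $\theta$ and $\theta'$. All remaining probability stays at $\theta$, so detailed balance holds. ∎

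**Proof of Theorem 3.** Let $j(\theta)$ be the largest $j\ge0$ with $2^j\le f(\theta)/4$, or $0$ if there is none. Then
$$j(\theta)\le J,\qquad 2^{j(\theta)}\ge f(\theta)/8,\qquad 2^{j(\theta)}-1\le f(\theta)/4 .$$
The density $f$ has mean $1$ under the prior. By Markov's inequality, a pool of size $2^{j(\theta)}$ containing $\theta$ satisfies the hypothesis of Lemma 3 with probability at least $\frac12$. Thus $a_{j(\theta)}(\theta)\ge\frac14$.

The Bhattacharyya coefficient of Poisson laws with means $u,v$ is $\exp(-\frac12(\sqrt u-\sqrt v)^2)$. For the two laws in (1), it is therefore
$$\exp\big(-\sigma^2(1-\sqrt\eta)^2\big)\ge\exp\big(-\sigma^2(1-\eta)^2\big)=e^{-1/4}.$$
By Cauchy–Schwarz, the sum of their pointwise minima is at least half the square of this coefficient, which exceeds $\frac14$. Keeping only the term $j=j(\theta)$, $j'=j(\theta')$ in (1) gives
$$S(\theta,\theta')\ge\frac{f(\theta)f(\theta')}{16\cdot4\cdot8\,(J+1)^2}\ge\frac{f(\theta)f(\theta')}{3200\beta^2}.$$
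This is the stated minorization. It implies the spectral gap bound, and error at most $\alpha$ after $O(\beta^2\log(1/\alpha))$ transitions. Each transition makes at most two calls to Search and uses at most $2\sigma^2=2\beta^2(1+4\bar\omega)$ further iterations in expectation. Lemma 3 completes the proof. ∎

## Appendix E. Proof of Theorem 4

The record space below is finite. Given the past, all laws of the next message thus have densities with respect to one measure, and we identify laws with densities. We write $\tau=(m_1,\dots,m_T)$ for the transcript and $\mathrm I$ for mutual information. The squared Hellinger distance $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$ is jointly convex and satisfies $\mathrm{TV}^2\le H^2\le\min\{2,\mathrm{KL},\chi^2\}$.

We analyze the process in which every iteration takes its minibatch branch. It is within total variation distance $\frac1{20}$ of the actual process. Let $B_t\in[N]^K$ be the indices drawn in iteration $t$, and let $\mathbf B=(B_1,\dots,B_T)$.

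### E.1 Two Lemmas

**Lemma 4 (Converse to Amplification).** Let the records be independent random elements of $\{0,1\}^k$, with $k\ge3$. Fix the public coins of an algorithm that is $(\epsilon,\delta)$-DP per iteration. There are numbers $\delta_t=\delta_t(\mathbf B)\ge0$ with $\mathbb E\,\delta_t\le4\delta N$ such that, conditionally on each value of $\mathbf B$,
$$\mathrm I(\tau;x_n\mid D_{-n})\le\sum_{t:\,n\in B_t}\big(\epsilon+K\log N+3+k\delta_t\big)\qquad\text{for every }n.$$

*Proof.* Fix $t$ and the earlier messages. Let $Q(\cdot\mid D_B)$ be the law of the message when the batch indices are $B$. Let $M(\cdot\mid D)$ be the actual, private law of the message. The minibatch branch has probability at least $\frac12$, so
$$M(\cdot\mid D)\ge\frac1{2N^K}\sum_{B\in[N]^K}Q(\cdot\mid D_B).\tag{2}$$
Write $D^{n\leftarrow x}$ for $D$ with record $n$ replaced by $x$, and put
$$\mathcal S_n(D)=\{m:\ M(m\mid D)>2e^\epsilon M(m\mid D^{n\leftarrow0})\}.$$
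Privacy gives $M(\mathcal S_n(D)\mid D)\le\frac12M(\mathcal S_n(D)\mid D)+\delta$. So $\mathcal S(D)=\bigcup_n\mathcal S_n(D)$ has mass at most $2\delta N$ under $M(\cdot\mid D)$. Define $\delta_t=\Pr[m_t\in\mathcal S(D)\mid\mathbf B]$, averaging over the data and the earlier messages. The indices $B_t$ are independent of both, so (2) gives $\mathbb E\,\delta_t\le4\delta N$.

Now condition on $\mathbf B$. By the chain rule, the left side of the lemma equals $\sum_t\mathrm I(m_t;x_n\mid D_{-n},m_{<t})$. Terms with $n\notin B_t$ vanish. Any other term is at most $\mathbb E\log[Q(m_t\mid D_{B_t})/\nu(m_t)]$, for any probability density $\nu$ determined by $D_{-n}$, $m_{<t}$ and $\mathbf B$. Take
$$\nu=\frac12M(\cdot\mid D^{n\leftarrow0})+\frac1{2^{k+1}}\sum_{x\in\{0,1\}^k}Q\big(\cdot\mid(D^{n\leftarrow x})_{B_t}\big).$$
The ratio $Q/\nu$ is always at most $2^{k+1}\le e^k$. Outside $\mathcal S(D)$ it is at most $8N^Ke^\epsilon$, by (2). Taking logarithms and expectations proves the lemma. ∎

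**Lemma 5 (Jayram, 2009).** In a blackboard protocol, let each player hold one bit and private coins. Let $\Pi_A$ be the law of the transcript when exactly the players in $A$ hold a $1$. Then
$$H^2(\Pi_\emptyset,\Pi_{\mathrm{all}})\le4\sum_iH^2(\Pi_\emptyset,\Pi_{\{i\}}).$$

*Proof.* We recall the argument, which applies to any message space. Put $v_A=\sqrt{\Pi_A}\in L^2$. The transcript density is a product of one factor per player, so $\|v_A-v_{A'}\|=\|v_\emptyset-v_{A\cup A'}\|$ for disjoint $A,A'$. Add silent players until their number is a power of two. For a partition of the players into an even number $n$ of blocks,
$$\sum_i\|v_\emptyset-v_{A_i}\|^2\ge\frac1n\sum_{i<i'}\|v_{A_i}-v_{A_{i'}}\|^2 .$$
The pairs split into $n-1$ perfect matchings. Merging blocks along the best matching therefore multiplies the left side by at most $n/(n-1)$. Start from singletons, iterate, and use $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

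### E.2 The Main Argument

Let $k=\lfloor e^{\beta\Delta}/20\rfloor$. If $k<10$, then $G<200$, and the theorem follows from $T\ge1$ for small $c$. We may therefore assume
$$k\ge10,\qquad \frac Vk\le\frac{40}G,\qquad T\le\frac N{200K^2V}.\tag{3}$$

**The model.** Take $\Theta=[k]$ with the uniform prior, records in $\{0,1\}^k$, and $\ell(\theta,x)=x_\theta$. Set $q=\max\{\frac12,\Delta\}$ and $p=q-\Delta$, so that $D_2(p\|q)=\varphi(\Delta)$. View $D$ as an $N\times k$ matrix. Under the *null law*, its entries are independent $\mathrm{Bernoulli}(q)$. Under the *$j$-th law*, column $j$ has independent $\mathrm{Bernoulli}(p)$ entries instead. Under the $j$-th law, Hoeffding's lemma gives
$$\mathbb E[1-\pi_D(j)]\le\sum_{i\ne j}\mathbb E\,e^{-\beta(L(i)-L(j))}\le k\,e^{-\beta\Delta+\beta^2/(4N)}<0.07 .$$
Our process thus outputs $j$ with probability at least $0.93-0.25-0.05>0.6$. Fix public coins for which this holds on average over $j$.

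Let $\Pi_0$ and $\Pi_j$ be the laws of $\tau$ given $\mathbf B$, under the null law and the $j$-th law. Under $\Pi_0$, the output equals a uniformly random $j$ with probability at most $0.1$. So the average total variation distance is at least $\frac12$, and
$$\mathbb E_{\mathbf B}\,\frac1k\sum_jH^2(\Pi_0,\Pi_j)\ge\frac14 .\tag{4}$$

**Reused records.** Join two iterations if their batches share an index. For a connected component $\mathcal C$, let $r=|\mathcal C|$, and let $D_{\mathcal C}$ be the at most $rK$ distinct records it reads. A fixed tree on $r$ iterations is present with probability at most $(K^2/N)^{r-1}$. By Cayley's formula, the expected number of components of size $r$ is at most
$$\binom Tr r^{r-2}(K^2/N)^{r-1}\le T\,(eTK^2/N)^{r-1}.$$
Together with (3), this gives
$$\mathbb E\sum_{\mathcal C}(2V)^{|\mathcal C|-1}\le2T.\tag{5}$$

Given $\mathbf B$, the components read disjoint sets of independent records. They are thus the players of a blackboard protocol. Let $\Pi_{j,\mathcal C}$ be the transcript law when only the records in $D_{\mathcal C}$ follow the $j$-th law, and put $h_{\mathcal C}=\sum_jH^2(\Pi_0,\Pi_{j,\mathcal C})$. Apply Lemma 5 for each $j$, with a player's bit selecting the law of its records. Then (4) yields
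$$\frac1k\,\mathbb E\sum_{\mathcal C}h_{\mathcal C}\ge\frac1{16}.\tag{6}$$

**One component.** Work under the null law, given $\mathbf B$. Let $Y_1,\dots,Y_k$ be the columns of $D_{\mathcal C}$, which are independent. Let $W_j=W_j(Y_j)$ be the likelihood ratio of the $j$-th law on these records. Then $\mathbb E\,W_j^2\le V^r$. If $\Delta\ge\frac12$, then $p=0$, and even $W_j\le(1-q)^{-rK}=V^r$.

Let $d_j(y)$ be the squared Hellinger distance between $\Pi_0$ and the law of $\tau$ given $Y_j=y$. Then $0\le d_j\le2$ and $\mathbb E\,d_j\le\mathrm I(\tau;Y_j)$. By convexity,
$$H^2(\Pi_0,\Pi_{j,\mathcal C})\le\mathbb E[W_jd_j].\tag{7}$$
Put $\delta_{\mathcal C}=\sum_{t\in\mathcal C}\delta_t$. For a private algorithm, we use in turn the independence of the columns, the independence of the records, and Lemma 4:
$$\sum_j\mathrm I(\tau;Y_j)\le\mathrm I(\tau;D_{\mathcal C})\le\sum_{n\text{ read by }\mathcal C}\mathrm I(\tau;x_n\mid D_{-n})\le r\Psi+kK\delta_{\mathcal C}.\tag{8}$$
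The contribution of $\delta$ will be $\xi_{\mathcal C}=\sqrt{2V^rK\delta_{\mathcal C}}$. By Cauchy–Schwarz, (5), (3) and $\delta\le N^{-3}$,
$$\mathbb E\sum_{\mathcal C}\xi_{\mathcal C}\le\sqrt{2K\cdot2TV\cdot4\delta NT}\le\frac{4T\sqrt{KV}}N\le0.02 .\tag{9}$$

**Case (a).** By Cauchy–Schwarz, the right side of (7) is at most $\sqrt{2V^r\,\mathrm I(\tau;Y_j)}$. Average over $j$, and use (8) and $r\le2^{r-1}$:
$$\frac{h_{\mathcal C}}k\le\sqrt{\frac{2V^rr\Psi}k}+\xi_{\mathcal C}\le(2V)^{r-1}\sqrt{\frac{80\Psi}G}+\xi_{\mathcal C}.$$
Then (5), (6) and (9) give $2T\sqrt{80\Psi/G}\ge0.04$.

**Case (b).** Now (7) and (8) give $h_{\mathcal C}\le V^r(r\Psi+kK\delta_{\mathcal C})$. Also $h_{\mathcal C}\le2k$. Since $\min\{u,v\}\le\sqrt{uv}$,
$$\frac{h_{\mathcal C}}k\le\frac{V^rr\Psi}k+\min\{2,V^rK\delta_{\mathcal C}\}\le(2V)^{r-1}\frac{40\Psi}G+\xi_{\mathcal C}.$$
As before, $80\,T\Psi/G\ge0.04$.

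**Case (c).** Fix the records and private coins of all other components. The transcript then takes at most $2^r$ values $\tau$, with probabilities $g_\tau(D_{\mathcal C})\in[0,1]$. The variables $W_j-1$ are orthogonal and have squared norm at most $V^r$. By Bessel's inequality, the conditional $\chi^2$ divergences sum to
$$\sum_j\sum_\tau\frac{\big(\mathbb E[(W_j-1)g_\tau]\big)^2}{\mathbb E\,g_\tau}\le V^r\sum_\tau\frac{\mathbb E\,g_\tau^2}{\mathbb E\,g_\tau}\le(2V)^r .$$
By convexity, $h_{\mathcal C}\le(2V)^r$. Then (5) and (6) give $160\,T/G\ge4TV/k\ge\frac1{16}$. ∎

## Appendix F. Proof of Theorem 5

Put $u=1/(4\beta)$. Given $\theta$, the numbers $n_i$ of kept copies of the records are independent Poisson variables with means $\frac{4\beta^2}N(1-u\ell(\theta,x_i))$. As a function of $\theta$, their joint probability is proportional to $e^{\beta L(\theta)}\prod_i(1-u\ell(\theta,x_i))^{n_i}$. Multiplying by $\pi_D$ cancels the exponential. So the update draws from the conditional law of $\theta$ given the counts. The chain is the marginal of a two-block Gibbs sampler, and hence reversible.

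For any two states, the laws of the counts have Bhattacharyya coefficient at least $\exp(-2\beta^2(1-\sqrt{1-u})^2)\ge e^{-1/8}$. Their total variation distance is then at most $\sqrt{1-e^{-1/4}}\le\frac12$. Each transition therefore contracts total variation distance by at least a factor of two.

For privacy, fix the current state, an event for the next state, and an index $i$. Adding one kept record multiplies the conditional probability of the event by a factor between $1-u$ and $(1-u)^{-1}$. The count $n_i$ is independent of the others and has mean at most $4\beta^2/N$. Compared with deleting all copies of record $i$, the probability of the event thus changes by a factor between
$$\mathbb E(1-u)^{n_i}\ge e^{-\beta/N}\qquad\text{and}\qquad\mathbb E(1-u)^{-n_i}\le e^{\beta/(N(1-u))}\le e^{2\beta/N}.$$
The experiment with record $i$ deleted does not depend on $x_i$. This proves $(3\beta/N,0)$-DP.

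Finally, a non-private algorithm can publish $K$ records per iteration until it has as many as the transition needs. ∎

## Appendix G. Proofs of Theorem 6 and Corollary 1

Apply Theorem 3 with $\alpha=\frac18$, and stop if the number of iterations exceeds eight times the stated bound. The result is an accurate one-bit algorithm, and it is private by Theorem 1. Hence
$$T^*\le T^*_{\mathrm{bit}}\le\beta^Ce^E(1+\bar\omega e^E).\tag{10}$$

**Theorem 6.** Here $\bar\omega e^E\le2$, so (10) gives the upper bounds. For the lower bounds, apply Theorem 4 with $\Delta=\Delta_*$. Then $G=e^E$, and $V=e^{\beta\Delta_*-E}\le e^{3E}$ by Lemma 1. It follows that $N/(K^2V)\ge e^E$. Case (b) applies when $K\le\beta/2$, because then $\Delta_*\ge\frac12$. ∎

**Corollary 1.** Here $\bar\omega\le2$ and $E\le\beta^2/(8K)=(\log N)/(8a)$, so (10) gives the upper bound. For the lower bound, apply Theorem 4(a) with $\Delta=2(\log N)/\beta\le\frac12$. Then $V\le e^{4K\Delta^2}=N^{16a}$, $G=N^2/V$, and $\Psi\le CK^2(\epsilon+\log N)$. Both terms of the minimum are at least $cN/(K^2V\sqrt{\epsilon+\log N})$. Multiplying by $K$ gives the claim. ∎
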